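\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\newcommand{\by}{{\mathbf y}}
\newcommand{\rE}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\hb}{{\hat{\beta}}}
\newcommand{\bb}{{\bar{\beta}}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Cost of Ignoring Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group Lasso stably recovers a signal whose $k$ nonzeros fill $g$ of $m$ equal groups from $O(k+g\ln(m/g))$ samples. We ask whether a penalty that ignores the groups can do the same when the design is tailored to them. We prove that it cannot, once $g$ exceeds a power of $\ln(m/g)$. On every design, every symmetric monotone penalty, convex or not, needs order $k\ln(m/g)$ samples, as if there were no groups. Convex penalties such as Lasso need $(2-o(1))k\ln(m/g)$ samples, and the constant $2$ is optimal. An example shows that a lower bound on $g$ is necessary.
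\end{abstract}

\section{Introduction}

Let $X$ be a fixed $n\times p$ design matrix. We wish to estimate a sparse vector $\bb\in\R^p$ from an observation $\by$ that is close to $X\bb$. The discrepancy may point in any direction, and we denote its size by
\[
\Delta=\|\by-X\bb\|_2/\sqrt n .
\]
The variables are divided into $m$ disjoint groups $G_1,\ldots,G_m$ of common size $k_0$. For a set $S$ of groups, $G_S$ is their union. The target is supported on some $G_S$ with $|S|=g$. In the terminology of Huang and Zhang \cite{HZ}, it is $(g,k)$ strongly group-sparse with $k=gk_0$. We write
\[
M=m/g=p/k .
\]

Huang and Zhang showed that, under a group sparse eigenvalue condition, a suitably tuned group Lasso satisfies
\begin{equation}\label{eq:goal}
\|\hb-\bb\|_2\le A\,\Delta
\end{equation}
with a constant $A$ \cite[Proposition 4.2 and Corollary 5.1]{HZ}. Their condition can be met with $n=O(k+g\ln M)$ samples. The corresponding theory for standard Lasso asks for order $k\ln M$ samples, and they concluded that group Lasso has the advantage.

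This argument compares two sufficient conditions. It leaves open whether Lasso, or $L_0$ regularization, could attain (\ref{eq:goal}) for group-sparse targets from equally few samples. The design is arbitrary in \cite{HZ}, and in compressive sensing it is ours to choose. Knowledge of the groups might therefore be built into the design instead of the penalty. Section~\ref{sec:examples} shows that a design can indeed help when very few groups are active. Our main results show that otherwise no design helps.

\section{Group-Blind Methods}

We first specify what it means to ignore the groups.

\begin{definition}
A penalty $R:\R^p\to[0,\infty]$ is \emph{group-blind} if it is invariant under permutations and sign changes of the coordinates, and is nondecreasing in each $|\beta_i|$. A \emph{group-blind method} solves
\begin{equation}\label{eq:method}
\min_{\beta\in\R^p}\ \big[\ell(X\beta-\by)+R(\beta)\big],
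\end{equation}
where $R$ is group-blind and $\ell:\R^n\to[0,\infty]$ is any function with $\ell(0)=0$. Its \emph{error} is the supremum of $\|\hb-\bb\|_2$ over all minimizers $\hb$, and is infinite if there is none.
\end{definition}

The definition includes Lasso, square-root Lasso, the Dantzig selector, elastic net and SLOPE. It also includes the nonconvex $L_0$, $L_q$, SCAD and MCP penalties. Constrained forms are covered because infinite values are allowed. Our bounds hold even if $\ell$ and $R$ are chosen after seeing $X$, $\by$ and $\bb$, so they apply to every tuning rule.

A \emph{sign signal} is a vector that equals $\pm1$ on $g$ groups and vanishes elsewhere. Its 2-norm is $\sqrt k$. Such signals are used in the simulations of \cite{HZ}. We will defeat all group-blind methods at once by finding a \emph{decoy}: a vector $\beta'$ that every penalty likes at least as much as $\bb$, and for which $X\beta'$ is close to $X\bb$.

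\begin{proposition}\label{prop:decoy}
Let $\bb$ be a sign signal, and let $\by=X\beta'$ with $\|\beta'\|_\infty\le1/2$.
\begin{itemize}
\item[(i)] If $\|\beta'\|_0\le k/2$, then every group-blind method has error at least $\sqrt{k/8}$.
\item[(ii)] If $\|\beta'\|_1\le(1-\alpha)k$ with $0<\alpha\le1/2$, then every group-blind method with convex $R$ has error at least $\alpha\sqrt k$.
\end{itemize}
\end{proposition}

The failure is not caused by ties. The proof shows that \emph{every} minimizer is this far from $\bb$ when $R=\lambda\|\cdot\|_1$ with $\lambda>0$, and in case (i) also when $R=\lambda\|\cdot\|_0$.

\section{Related Work}

Lower bounds valid for all designs are usually proved by packing. Stable recovery of all $k$-sparse vectors needs order $k\ln(p/k)$ samples \cite{DIPW,FPRU}. For group-sparse vectors the same technique gives order $k+g\ln M$ \cite{ADR,DU}. It cannot give more, because group Lasso attains this rate. With fewer than order $k\ln M$ samples, packing produces two $k$-sparse vectors with nearly equal measurements, but neither has to be group-sparse. Indyk and Razenshteyn \cite{IR} showed that a design can exploit groups in a related problem: nearly preserving the 1-norm of group-sparse vectors takes $\Theta(k(1+\log_{k_0}M))$ rows.

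Lounici, Pontil, van de Geer and Tsybakov \cite{LPGT} compared the two Lassos through a lower bound on the error of standard Lasso. Their bound concerns Gaussian noise and a regularization parameter of the usual size. Bellec \cite{Bellec} developed such bounds for other parameter values and other convex penalties. These results address the effect of stochastic noise, whereas we study the sample size needed for (\ref{eq:goal}).

For Gaussian designs, the threshold $2k\ln(p/k)$ for $L_1$ minimization is due to Donoho and Tanner \cite{DT}; see also \cite{CRPW}. Limits for general convex penalties are known for Gaussian designs \cite{CM} and for right-rotationally invariant designs \cite{TYR}. Universality theorems cover independent entries \cite{BLM,OT}. Dudeja, Sen and Lu \cite{DSL} extended universality to nearly deterministic matrices with generic singular vectors, when $n$ is proportional to $p$. A design with exchangeable columns cannot favor the groups, and a design built to favor them need not be generic. Our results assume no randomness, genericity or spectral condition, and they allow $p/n$ to grow. To our knowledge, no earlier bound of this generality separates the sample size of Lasso from that of group Lasso.

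The proofs borrow several ideas. Cheap $L_1$ representations are known for Gaussian matrices as the quotient property \cite{Woj}. The principle that a nonlinearity applied to nearly Gaussian coordinates acts as a linear map plus noise underlies \cite{BLM,PV}. We sparsify by Maurey's random sampling \cite{Pisier}, and we then encode the residual again, as in sparse regression codes \cite{VST}. The new ingredient is Lemma~\ref{lem:main}, which obtains a cheap representation for an arbitrary deterministic design using only the randomness of the signal.

\section{Assumptions}

Following \cite{HZ}, let
\[
\rho_+(k)=\max\big\{\|X\beta\|_2^2/n:\ \|\beta\|_2=1,\ \beta\text{ is supported on $g$ groups}\big\}.
\]
Multiplying $X$ by a large number makes the factor $A$ in (\ref{eq:goal}) small, so a scale must be fixed.

\begin{assumption}[Normalization]\label{as:scale}
We have $\rho_+(k)\le1$ and $n\ge k$.
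\end{assumption}

Every design with $n\ge k$ satisfies this after rescaling. The eigenvalue condition of \cite[Corollary 5.1]{HZ} forces the upper and lower group sparse eigenvalues to agree within a constant factor. If such a design is scaled so that $\rho_+(k)=1$, then group Lasso satisfies (\ref{eq:goal}) with an absolute constant $A$. Our lower bounds therefore apply to all designs covered by that corollary, in the same units.

The second assumption excludes signals with very few active groups.

\begin{assumption}[Number of active groups]\label{as:groups}
We have $M\ge C_0$ and $g\ge(\ln M)^{C_0}$.
\end{assumption}

Here $C_0$ is a sufficiently large constant. The group size $k_0$ is unrestricted. Below, $C$ and $c$ denote positive absolute constants whose values may change, and
\[
Q=\min(g,M).
\]
We have not tried to optimize these constants.

\section{Main Results}

Our first theorem applies to all group-blind methods.

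\begin{theorem}\label{thm:general}
There are absolute constants $C_0,C,c$ with the following property. Suppose that Assumptions~\ref{as:scale} and~\ref{as:groups} hold and that $n\le c\,k\ln M$. Then for at least half of all sign signals $\bb$, there is an observation $\by$ with
\[
\Delta\le C\sqrt k\,\min\left\{\sqrt{\frac{n}{k\ln M}},\ Q^{-ck/n}\right\}
\]
on which every group-blind method has error at least $\sqrt{k/8}$.
\end{theorem}

Comparing the error with $\Delta$ and solving for $n$ gives a bound on the sample size.

\begin{corollary}[Sample size]\label{cor:size}
Let Assumptions~\ref{as:scale} and~\ref{as:groups} hold, and let $A\ge1$. Suppose that for each sign signal and each $\by$, some group-blind method has error at most $A\Delta$. Then
\[
n\ge c\,k\max\left\{\frac{\ln M}{A^2},\ \frac{\ln Q}{\ln(2A)}\right\}.
\]
\end{corollary}

For constant $A$, ignoring the groups thus multiplies the sample size by a factor of order $\min(k_0,\ln M)$. This is the whole advantage suggested in \cite{HZ}. Suppose instead that $k_0\ge\ln M$ and that we keep the $n=O(k)$ samples which suffice for group Lasso. Then every group-blind method amplifies some perturbation by a power of $Q$, while group Lasso amplifies none by more than a constant.

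For convex penalties we can determine the leading constant.

\begin{theorem}\label{thm:convex}
For each $\varepsilon\in(0,1)$ there is a constant $C_0=C_0(\varepsilon)$ with the following property. Suppose that Assumptions~\ref{as:scale} and~\ref{as:groups} hold and that
\[
n\le(2-\varepsilon)\,k\ln M .
\]
Then for at least a fraction $\varepsilon/40$ of all sign signals $\bb$, there is an observation $\by$ with $\Delta\le\sqrt k\,Q^{-\varepsilon^2/8192}$ on which every group-blind method with convex $R$ has error at least $(\varepsilon/20)\sqrt k$.
\end{theorem}

Lasso with a Gaussian design succeeds just above this threshold, whether or not the signal is grouped (Proposition~\ref{prop:gauss}). Hence a grouped signal, a tailored design and the best group-blind convex penalty together do not improve even its leading constant.

We outline where the constant $2$ comes from. Projecting a random sign signal onto the row space of $X$ leaves its measurements unchanged. The projection is dense, and its expected 1-norm is at most $\sqrt{kn}$. After the small singular values are discarded, Assumption~\ref{as:scale} forces most of its coordinates to be nearly Gaussian and most pairs to be nearly independent. We keep the coordinates that lie about $\tau$ standard deviations from zero and scale them up. This divides the 1-norm by $\tau$, and it barely changes the measurements as long as $e^{\tau^2/2}$ is well below $M$. The 1-norm thus falls to about $\sqrt{kn/(2\ln M)}$, which is less than $k$ when $n<2k\ln M$. For Theorem~\ref{thm:general} we round this vector to a sparse one and repeat the construction on the rounding error.

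\section{Examples}\label{sec:examples}

\subsection{Gaussian design}

The following consequences of standard estimates show that the bounds above are attained.

\begin{proposition}\label{prop:gauss}
Let $X$ have iid $N(0,1)$ entries, with $M\ge2$ and $n\ge4k+g\ln M$.
\begin{itemize}
\item[(i)] With probability at least $1-3e^{-n}$, we have $\rho_+(k)\le C$, and least squares subject to $\|\beta\|_0\le k$ has error at most $CM^{5k/n}\Delta$ for all $k$-sparse $\bb$ and all $\by$.
\item[(ii)] Let $\varepsilon\in(0,1)$, $M\ge C_0(\varepsilon)$ and $n\ge(2+\varepsilon)k\ln M$, and fix a $k$-sparse $\bb$. With probability at least $1-e^{-c\varepsilon^2n}$, minimizing $\|\beta\|_1$ subject to $\|X\beta-\by\|_2\le\sqrt n\Delta$ has error at most $C\Delta/\varepsilon$ for all $\by$.
\end{itemize}
\end{proposition}

Part (ii) matches Theorem~\ref{thm:convex}. Part (i) matches Theorem~\ref{thm:general} when $g$ is at least a fixed power of $M$. In that case, for $4k+g\ln M\le n\le ck\ln M$, the best factor $A$ over all designs and all group-blind methods is $M^{\Theta(k/n)}$, up to a multiplicative constant.

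\subsection{Few active groups}

The next design encodes the groups so well that a group-blind method benefits from them. It is a version of the familiar decomposition of the hypercube into induced matchings; see \cite{FLN} for denser constructions of this kind.

\begin{proposition}\label{prop:few}
Let $m\ge2g$ and $k_0=(4g)^{m-2}$. There is a design with $n=16gk$ and $\rho_+(k)\le5/4$ on which least squares subject to $\|\beta\|_1\le k$ and $\|\beta\|_\infty\le1$ satisfies
\[
\|\hb-\bb\|_2^2\le18\sqrt k\,\Delta
\]
for all sign signals $\bb$ and all $\by$.
\end{proposition}

On this design, $\Delta=o(\sqrt k)$ implies an error of $o(\sqrt k)$. If $g\to\infty$ and $g=o(\ln M)$, then $n=o(k\ln M)$ and the conclusions of both theorems fail. Thus the requirement on $g$ in Assumption~\ref{as:groups} is necessary, apart from the power of the logarithm.

\section{Conclusion}

We proved a converse to the compressive sensing theory of group Lasso. When more than polylogarithmically many groups are active, the following hold on every design:
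\begin{itemize}
\item A group-blind method needs order $k\ln(p/k)$ samples to match the error bound of group Lasso, even with a nonconvex penalty and oracle tuning.
\item With a convex penalty it needs $(2-o(1))k\ln(p/k)$ samples, and this constant is optimal.
\end{itemize}
The results concern arbitrary small perturbations, as in (\ref{eq:goal}). They make no claim about exactly noiseless data or about independent zero-mean noise. We also do not know the best constant in the exponent of Theorem~\ref{thm:general}, or the smallest power of $\ln M$ that suffices in Assumption~\ref{as:groups}.

\appendix

\section{Proof of Proposition~\ref{prop:decoy}}

The vector $\beta'$ has zero loss, and $\|\beta'-\bb\|_2\ge\sqrt k/2$. Suppose that some minimizer $\hb$ is closer to $\bb$ than the claimed bound. It suffices to show that $R(\beta')\le R(\hb)$, since $\beta'$ is then a minimizer too.

(i) If $\|\hb-\bb\|_2^2<k/8$, then more than $k/2$ coordinates of $\hb$ exceed $1/2$ in absolute value. A permutation of $|\hb|$ therefore dominates $|\beta'|$ coordinatewise.

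(ii) If $\|\hb-\bb\|_2<\alpha\sqrt k$, then the mean of $|\hb_i|$ over the support of $\bb$ exceeds $1-\alpha$. Set the other coordinates to zero, take absolute values, and average over permutations of the support. None of these steps increases $R$, so $R(\hb)\ge R((1-\alpha)\bb)$. The vector $\beta'/(1-\alpha)$ lies in the polytope $\{\|\beta\|_\infty\le1,\ \|\beta\|_1\le k\}$, whose vertices are the signed permutations of $\bb$. Convexity gives $R(\beta')\le R((1-\alpha)\bb)$.

\section{Proof of Proposition~\ref{prop:gauss}}

(i) The operator norm of an $n\times d$ Gaussian matrix exceeds $\sqrt n+\sqrt d+x$ with probability at most $e^{-x^2/2}$. Put $\Lambda=C\sqrt{1+(k/n)\ln M}\le CM^{k/n}$. By two union bounds, except with probability $2e^{-n}$, we have $\rho_+(k)\le C$ and every submatrix of $2k$ columns has norm at most $\Lambda\sqrt n$.

For $t\in(0,1)$, take a $(t/\Lambda)$-net of the unit sphere on each support of size $2k$. The nets have at most $(6M\Lambda/t)^{2k}$ points in total. A fixed unit vector $h$ satisfies $\|Xh\|_2\le2t\sqrt n$ with probability at most $(4t)^n$. Since $n\ge4k$, this happens for some net point with probability at most $(4M^{2k/n}\sqrt{6\Lambda t})^n$. For $t=cM^{-4k/n}/\Lambda$ this is at most $e^{-n}$. Outside these events, $\|Xh\|_2\ge t\sqrt n\|h\|_2$ for all $2k$-sparse $h$. Apply this to $h=\hb-\bb$, which satisfies $\|Xh\|_2\le2\sqrt n\Delta$.

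(ii) The unit vectors in the descent cone of $\|\cdot\|_1$ at $\bb$ have Gaussian width $w$ with $w^2\le2k\ln M+O(k)$. By Gordon's inequality, they all satisfy $\|Xh\|_2\ge\sqrt{n-1}-w-x$ with probability at least $1-e^{-x^2/2}$. Both facts are in \cite[Section 3]{CRPW}. For large $M$ we have $w\le(1-\varepsilon/8)\sqrt n$. Take $x=\varepsilon\sqrt n/16$, and note that $h=\hb-\bb$ lies in the cone and satisfies $\|Xh\|_2\le2\sqrt n\Delta$.

\section{Proof of Proposition~\ref{prop:few}}

Let $d=4g$ and index the rows by $\mathbb Z_d^m$, so that $n=d^2k_0=16gk$. The set $\{x:\sum_{i\ne j}x_i=0\}$ is a disjoint union of $k_0$ lines parallel to the $j$-th axis. The columns of group $j$ are the indicators of these lines, multiplied by $\sqrt{n/d}$. A line parallel to another axis meets this set in exactly one point. Hence $K=X^\top X/n$ is the identity within each group, and each column of $K$ has one nonzero entry, equal to $1/d$, in each other group. Gershgorin's theorem gives $\rho_+(k)\le5/4$.

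Let $G_S$ be the support of $\bb$ and let $h=\hb-\bb$. Then $\|Xh\|_2\le2\sqrt n\Delta$, and the constraint $\|\hb\|_1\le k$ gives $\|h\|_1\le2\|h_{G_S}\|_1$. Therefore
\[
\tfrac12\|h\|_1\le\|h_{G_S}\|_1\le\|(Kh)_{G_S}\|_1+\tfrac gd\|h\|_1\le\sqrt{5k}\,\Delta+\tfrac14\|h\|_1 .
\]
Thus $\|h\|_1\le9\sqrt k\Delta$. The claim follows because $\|h\|_\infty\le2$.

\section{Technical Lemmas}

From now on Assumption~\ref{as:scale} is in force, and
\[
\Phi=X/\sqrt n,\qquad K=\Phi^\top\Phi,\qquad L=1+n/k .
\]
The letters $i,j,u$ index variables. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants in $O(\cdot)$ are absolute.

The first lemma says that a variable can be strongly correlated with only a few groups.

\begin{lemma}\label{lem:rows}
We have $\|\Phi\|^2\le M$. If $0\preceq N\preceq\nu K$, then for each $i$:
\begin{itemize}
\item[(a)] $N_{ii}\le\nu$, and $\sum_{j\in G_S}N_{ij}^2\le\nu^2$ whenever $|S|\le g$;
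\item[(b)] $\sum_jN_{ij}^2\le M\nu^2$;
\item[(c)] the indices $j$ with $|N_{ij}|>\nu/\sqrt g$ lie in at most $g$ groups.
\end{itemize}
\end{lemma}
\begin{proof}
A unit vector $x$ supported on at most $g$ groups satisfies $x^\top Nx\le\nu$. Hence $N_{ii}\le\nu$ and $(Nx)_i^2\le N_{ii}\,x^\top Nx\le\nu^2$, which proves (a). Part (c) follows from (a). A uniformly random set $S$ of $g$ groups contains each group with probability $1/M$. Averaging (a) over $S$ gives (b), and averaging $\Phi_{G_S}\Phi_{G_S}^\top\preceq I$ gives $\Phi\Phi^\top\preceq MI$.
\end{proof}

We need to represent both the signal and later rounding errors. The next definition covers both. All random variables below take finitely many values.

\begin{definition}
A random vector $\zeta\in\R^p$ is \emph{$H$-admissible} with respect to a $\sigma$-field $\cF$ if:
\begin{itemize}
\item $|\zeta_u|\le H$ and $\rE\zeta_u^2\le1/M$ for all $u$;
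\item given $\cF$, the coordinates of $\zeta$ are independent and have mean zero;
\item the conditional covariance $D=\mathrm{diag}(d_u)$ always satisfies $\tr D\le Hk$ and $\|\Phi D\Phi^\top\|\le H$.
\end{itemize}
\end{definition}

A uniformly random sign signal is $H$-admissible for every $H\ge1$, with $\cF$ generated by its support.

\begin{lemma}\label{lem:main}
There is an absolute constant $H_0\ge8$ with the following property. Let $H\ge H_0$ and $1\le\tau\le H$. Put $T=\exp(\tau^2/2+4\tau\sqrt{\ln H})$, and assume that
\[
g\ge H^{32},\qquad M\ge TH^{32}.
\]
If $\zeta$ is $H$-admissible with respect to $\cF$, then there are $\cF$-measurable numbers $s_i\ge1$ with $\rE\sum_is_i^2\le pL$, and a random vector $b$, such that
\[
\rE\big[|b_i|\,\big|\,\cF\big]\le\Big(1+\frac1H\Big)\frac{s_i}{\tau M},\qquad
|b_i|\le\frac{Ts_i}{\tau M}\le\frac1H,\qquad
\rE\|\Phi(b-\zeta)\|_2^2\le\frac{2kL}{H}.
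\]
\end{lemma}
\begin{proof}
\emph{Step 1: a linear representation.}
Let $P$ be the orthogonal projection onto the eigenvectors of $K$ with eigenvalue at least $M/H$. Put
\[
\Gamma=MP,\qquad \Sigma=\Gamma D\Gamma,\qquad s_i=\sqrt{1+\Sigma_{ii}} .
\]
Since $K$ has rank at most $n$, we have $\tr\Gamma\le Mn$ and $\|\Phi(I-P)\|_F^2\le nM/H$. Using $\rE d_u\le1/M$ and $\Gamma^2=M\Gamma$, we obtain
\begin{equation}\label{eq:linear}
\rE\sum_is_i^2\le p+Mn=pL,\qquad \rE\|\Phi(I-P)\zeta\|_2^2\le n/H .
\end{equation}
Also $\Gamma\preceq HK$, so $\|\Gamma^{1/2}D\Gamma^{1/2}\|=\|D^{1/2}\Gamma D^{1/2}\|\le H\|\Phi D\Phi^\top\|\le H^2$. Hence $\Sigma\preceq H^2\Gamma\preceq H^3K$. Lemma~\ref{lem:rows} therefore applies to $K$, $\Gamma$ and $\Sigma$, with $\nu=1$, $H$ and $H^3$ respectively. In particular $\Sigma_{ii}\le H^3$ and $s_i\le H^2$.

In Steps 2--5 all expectations are conditional on $\cF$.

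\emph{Step 2: removing large entries.}
Let $\delta=H^{-12}$, so that $\delta\ge H^3/\sqrt g$. By Lemma~\ref{lem:rows}(c), the set
\[
\cE_i=\{j:\ |K_{ij}|>\delta\text{ or }|\Sigma_{ij}|>\delta\}
\]
lies in at most $2g$ groups. Let $\Gamma'$ be obtained from $\Gamma$ by setting to zero the entries of absolute value above $\delta$. By parts (a) and (c) of the same lemma, each column of $\Gamma-\Gamma'$ has squared norm at most $H^2$. Thus $\|(\Gamma-\Gamma')D^{1/2}\|_F^2\le H^3k$.

Call $i$ \emph{bad} if row $i$ of $(\Gamma-\Gamma')D^{1/2}$ has norm above $\delta$. There are at most $H^{27}k$ bad indices. Let $W$ be $\Gamma'$ with the bad rows set to zero. Each row of $\Gamma D^{1/2}$ has squared norm at most $H^3$, so
\begin{equation}\label{eq:trim}
|W_{iu}|\le\min(\delta,|\Gamma_{iu}|),\qquad \|(\Gamma-W)D^{1/2}\|_F^2\le2H^{30}k .
\end{equation}
Put $t=W\zeta$ and $v_i=\rE t_i^2\le\Sigma_{ii}$. If neither $i$ nor $j$ is bad, then $|\rE t_it_j-\Sigma_{ij}|\le2\delta H^{3/2}$. Otherwise $\rE t_it_j=0$. In both cases $|\rE t_it_j|\le3\delta H^{3/2}$ for $j\notin\cE_i$.

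A centered variable $U$ with $|U|\le\omega\le1$ satisfies $\ln\rE e^U=(1/2+O(\omega))\rE U^2$. For $|x|,|x'|\le2H$, the variable $xt_i+x't_j$ is a sum of independent centered terms bounded by $4H^2\delta$, and its variance is at most $16H^5$. Consequently, for such $x$ and $x'$,
\begin{equation}\label{eq:mgf}
\rE e^{xt_i+x't_j}=\exp\big(x^2v_i/2+x'^2v_j/2+O(H^{-5})\big)
\qquad\text{if } x'=0\text{ or } j\notin\cE_i .
\end{equation}

\emph{Step 3: the nonlinearity.}
Let $\psi(z)=z$ for $0<z\le T$ and $\psi(z)=2T-T^2/z$ for $z>T$. Then $0<\psi(z)\le\min(z,2T)$ and $z\psi'(z)=\min(z,T^2/z)$. With $\lambda_i=\tau/s_i\le H$, define
\[
z_i^\pm(x)=e^{\pm\lambda_ix-\lambda_i^2v_i/2},\qquad
f_i(x)=\frac{\psi(z_i^+(x))-\psi(z_i^-(x))}{2\lambda_i},\qquad
b_i=\frac{f_i(t_i)}{M}.
\]
Then $|b_i|\le Ts_i/(\tau M)\le1/H$. The derivative
\[
f_i'(x)=\frac12\sum_\pm\min\big(z_i^\pm(x),\,T^2/z_i^\pm(x)\big)
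\]
lies in $(0,T]$, and its logarithm is $\lambda_i$-Lipschitz.

\emph{Step 4: moments.}
Let $Z_i$ denote either of the variables $z_i^\pm(t_i)$, and let $j\notin\cE_i$. By (\ref{eq:mgf}), both $\rE Z_i$ and $\rE Z_iZ_j$ equal $1+O(H^{-5})$. To control the truncation, put $r=4\sqrt{\ln H}$ and $\alpha=r/\tau$. We have $(1+\alpha)\lambda_i\le2H$ and $\lambda_i^2v_i\le\tau^2$, so (\ref{eq:mgf}) gives
\[
\rE\big[Z_i(1+Z_j)1_{\{Z_i>T\}}\big]\le T^{-\alpha}\,\rE\big[Z_i^{1+\alpha}(1+Z_j)\big]
=O\big(T^{-\alpha}e^{\alpha(1+\alpha)\tau^2/2}\big)=O(e^{-r^2/2})=O(H^{-8}).
\]
The same holds with $i$ and $j$ exchanged. Both $\psi(z)$ and $z\psi'(z)$ lie between $z1_{\{z\le T\}}$ and $z$. It follows that $\rE\psi(Z_i)=1+O(H^{-5})$. This proves the bound on $\rE|b_i|$, and it also gives
\begin{equation}\label{eq:mean}
|\rE f_i(t_i)|=O(H^{-5}s_i)=O(H^{-3}).
\end{equation}
Put $\varphi_i=f_i'(t_i)$. In the same way, $\rE\varphi_i=1+O(H^{-5})$, and $\rE\varphi_i\varphi_j=1+O(H^{-5})$ for $j\notin\cE_i$. For arbitrary $j$ we have $\rE\varphi_i\varphi_j\le T\,\rE\varphi_i\le2T$. Therefore
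\begin{equation}\label{eq:pairs}
|\rE(\varphi_i-1)(\varphi_j-1)|=
\begin{cases}O(H^{-5})&\text{for } j\notin\cE_i,\\ O(T)&\text{for all } j.\end{cases}
\end{equation}

\emph{Step 5: the nonlinear part is nearly invisible to $\Phi$.}
Let $V_i=f_i(t_i)-t_i$. For each $u$, take two copies $\xi_u,\xi_u'$ of $\zeta_u$, independent of each other and of $\zeta$. Let $V^{u}$ and $V'^{u}$ be the values of $V$ when $\zeta_u$ is replaced by $\xi_u$ and by $\xi_u'$. The Efron--Stein inequality \cite[Theorem 3.1]{BLMbook}, applied to each coordinate of $\Phi V$, gives
\[
\rE\|\Phi(V-\rE V)\|_2^2\le\frac12\sum_u\rE\|\Phi(V^u-V'^u)\|_2^2 .
\]
We can write
\[
V^u_i-V'^u_i=\int_{\xi_u'}^{\xi_u}\big[f_i'\big(t_i+W_{iu}(z-\zeta_u)\big)-1\big]W_{iu}\,dz
=(\xi_u-\xi_u')\big[(\varphi_i-1)W_{iu}+q_{iu}\big].
\]
In the integral, $\lambda_i|W_{iu}(z-\zeta_u)|\le2H^2|W_{iu}|\le1$. The Lipschitz property of $\ln f_i'$ thus gives $|q_{iu}|\le4H^2\Gamma_{iu}^2\varphi_i$. The factor $\xi_u-\xi_u'$ is independent of $\varphi$ and has second moment $2d_u$. With $\Psi=\mathrm{diag}(\varphi_i-1)$, we conclude that
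\begin{equation}\label{eq:ES}
\rE\|\Phi(V-\rE V)\|_2^2\le2\,\rE\|\Phi\Psi WD^{1/2}\|_F^2
+32H^4\sum_ud_u\sum_{i,j}|K_{ij}|\,\Gamma_{iu}^2\Gamma_{ju}^2\,\rE\varphi_i\varphi_j .
\end{equation}

Consider the first term. By (\ref{eq:trim}), (\ref{eq:pairs}) and $\|\Phi\|^2\le M$,
\[
\rE\|\Phi\Psi(\Gamma-W)D^{1/2}\|_F^2=O(MTH^{30}k)=O(pMH^{-2}).
\]
Lemma~\ref{lem:rows} and the Cauchy--Schwarz inequality give $\sum_j|K_{ij}\Sigma_{ij}|\le MH^3$ and $\sum_{j\in\cE_i}|K_{ij}\Sigma_{ij}|\le2H^3$. Hence
\[
\rE\|\Phi\Psi\Gamma D^{1/2}\|_F^2=\sum_{i,j}K_{ij}\Sigma_{ij}\,\rE(\varphi_i-1)(\varphi_j-1)
=O(pMH^{-2}+pTH^3)=O(pMH^{-2}).
\]

For the second term, fix $u$ and $i$, and split the sum over $j$ according to whether $j\in\cE_i$. Lemma~\ref{lem:rows} gives
\[
\sum_j|K_{ij}|\,\Gamma_{ju}^2\,\rE\varphi_i\varphi_j\le2\delta MH^2+4TH^2=O(MH^{-10}).
\]
Since $\sum_i\Gamma_{iu}^2\le MH^2$ and $\sum_ud_u\le Hk$, the second term of (\ref{eq:ES}) is $O(pMH^{-3})$.

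Finally, $\|\Phi\,\rE V\|_2^2=O(pMH^{-6})$ by (\ref{eq:mean}), and $\rE\|\Phi(W-\Gamma)\zeta\|_2^2\le2MH^{30}k=O(pMH^{-2})$ by (\ref{eq:trim}). We have $M(b-P\zeta)=V+(W-\Gamma)\zeta$ and $p=Mk$. Therefore
\[
\rE\|\Phi(b-P\zeta)\|_2^2=O(kH^{-2})\le k/H
\]
when $H_0$ is large enough. Averaging over $\cF$ and using (\ref{eq:linear}) gives $\rE\|\Phi(b-\zeta)\|_2^2\le2(k+n)/H$, as claimed.
\end{proof}

The last lemma makes $b$ sparse, leaving an error to which Lemma~\ref{lem:main} can be applied again.

\begin{lemma}\label{lem:round}
In the setting of Lemma~\ref{lem:main}, let $\kappa=\sqrt L/\tau$ and $\theta\in(0,1)$. We can write $b=\tilde b+\theta\zeta'$ with random vectors $\tilde b$ and $\zeta'$ such that
\[
\rE\|\tilde b\|_0\le\frac{16k\kappa^2}{\theta^2},\qquad
\|\tilde b\|_\infty\le\frac1H+\frac{\theta^2}{2\kappa},\qquad
\rE\|\Phi\zeta'\|_2^2\le k .
\]
If $T\le H$, then $\zeta'$ is $H$-admissible with respect to the $\sigma$-field $\cF'$ generated by $\cF$ and $b$.
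\end{lemma}
\begin{proof}
Put $\mu_i=2(s_i+\sqrt L)/(\tau M)$. These numbers are $\cF$-measurable, and Lemma~\ref{lem:main} gives
\[
\rE[|b_i|\mid\cF]\le\mu_i,\qquad |b_i|\le T\mu_i,\qquad M\,\rE\sum_i\mu_i^2\le16k\kappa^2 .
\]
Let $a_i=\theta^2/(M\mu_i)\le\theta^2/(2\kappa)$. Given $\cF'$, round each $b_i$ independently and without bias to one of the two nearest multiples of $a_i$, and call the result $\tilde b_i$. Then $|\tilde b_i-b_i|\le a_i$, which bounds $\|\tilde b\|_\infty$. The conditional probability that $\tilde b_i\ne0$ is at most $|b_i|/a_i$, so $\rE\|\tilde b\|_0\le\rE\sum_i\mu_i/a_i\le16k\kappa^2/\theta^2$.

Given $\cF'$, the coordinates of $\zeta'=(b-\tilde b)/\theta$ are independent and centered. Their variances satisfy
\[
d_i'\le a_i|b_i|/\theta^2=|b_i|/(M\mu_i).
\]
Thus $\rE d_i'\le1/M$, and $\rE\|\Phi\zeta'\|_2^2=\sum_iK_{ii}\,\rE d_i'\le k$. Moreover $|\zeta_i'|\le1/(2\kappa)\le\tau\le H$. If $T\le H$, then $d_i'\le H/M$. This gives the two remaining conditions for admissibility, because $p=Mk$ and $\|\Phi\|^2\le M$.
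\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

Let $\bb$ be a uniformly random sign signal. For a number $\eta$ specified below, we construct a random vector $\beta'$ with
\begin{equation}\label{eq:target}
\|\beta'\|_\infty\le1/2,\qquad \rE\|\beta'\|_0\le3k/16,\qquad \rE\|\Phi(\beta'-\bb)\|_2^2\le\eta^2k .
\end{equation}
By Markov's inequality, both $\|\beta'\|_0\le k/2$ and $\|\Phi(\beta'-\bb)\|_2\le3\eta\sqrt k$ hold with probability at least $1-3/8-1/9>1/2$. Hence at least half of the sign signals have such a decoy. For $\by=X\beta'$ we get $\Delta\le3\eta\sqrt k$, and Proposition~\ref{prop:decoy}(i) applies. It remains to obtain (\ref{eq:target}) with $\eta$ at most a constant multiple of each of the two terms in the theorem.

\paragraph{The first term.}
Take $H=Q^{1/256}$ and $\tau^2=\ln M$. For large $C_0$, Assumption~\ref{as:groups} gives $H\ge\max(H_0,\ln M)$. Also $g\ge H^{32}$ and $\ln(TH^{32})\le(\frac12+\frac14+\frac18)\ln M$. So Lemmas~\ref{lem:main} and~\ref{lem:round} apply to $\zeta=\bb$. We have $\kappa^2\le2n/(k\ln M)$, and hence $\kappa\le2^{-10}$ if $c$ is small enough.

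Choose $\theta=16\kappa$ and $\beta'=\tilde b$. Then $\rE\|\beta'\|_0\le k/16$ and $\|\beta'\|_\infty\le1/H+128\kappa\le1/2$. Since $\bb-\beta'=(\bb-b)+\theta\zeta'$, we obtain (\ref{eq:target}) with
\[
\eta=\sqrt{2L/H}+16\kappa\le18\kappa\le C\sqrt{n/(k\ln M)} .
\]

\paragraph{The second term.}
Now take $H=Q^{1/33}$ and $\tau^2=(\ln H)/25$, and redefine $\kappa=\sqrt L/\tau$ accordingly. If $\kappa>2^{-10}$, then $(k/n)\ln Q$ is bounded by an absolute constant, and the first construction already suffices. So assume that $\kappa\le2^{-10}$. Then $1\le\tau\le H$ and $T\le H$, and the conditions of Lemma~\ref{lem:main} hold.

Let $J=\lfloor2^{-10}\kappa^{-2}\rfloor$. Put $\theta_0=\theta_1=16\kappa$ and $\theta_2=\cdots=\theta_{J+1}=1/2$. Starting from $\zeta^{(0)}=\bb$, apply Lemmas~\ref{lem:main} and~\ref{lem:round} to $\zeta^{(j)}$ for $j=0,\ldots,J+1$. This produces
\[
b^{(j)}=\tilde b^{(j)}+\theta_j\zeta^{(j+1)},
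\]
where $\zeta^{(j+1)}$ is again $H$-admissible. Define $r_0=1$, $r_{j+1}=r_j\theta_j$ and $\beta'=\sum_{j\le J+1}r_j\tilde b^{(j)}$. We have $\sum_jr_j\le2$ and $\sum_{j\ge2}r_j\le512\kappa^2$. Therefore
\begin{align*}
\|\beta'\|_\infty&\le\frac2H+128\kappa(1+16\kappa)+\frac{512\kappa^2}{8\kappa}\le\frac12,\\
\rE\|\beta'\|_0&\le\frac k{16}+\frac k{16}+64J\kappa^2k\le\frac{3k}{16}.
\end{align*}
Telescoping gives
\[
\bb-\beta'=r_{J+2}\,\zeta^{(J+2)}+\sum_{j\le J+1}r_j\big(\zeta^{(j)}-b^{(j)}\big).
\]
By the triangle inequality in mean square, (\ref{eq:target}) holds with $\eta=2^{-J}+2\sqrt{2L/H}$. Since $\kappa^{-2}\ge(k/n)(\ln Q)/1650$, we have $2^{-J}\le2Q^{-ck/n}$. Since $L\le\ln H\le\sqrt H$ and $n\ge k$, we also have $\sqrt{L/H}\le H^{-1/4}\le Q^{-ck/n}$. Thus $\eta\le CQ^{-ck/n}$, which completes the proof.

\section{Proof of Theorem~\ref{thm:convex}}

Take $H=Q^{\varepsilon^2/2048}$ and $\tau^2=(2-\varepsilon/2)\ln M$. For large $C_0(\varepsilon)$, Assumption~\ref{as:groups} gives
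\[
H\ge\max\big\{H_0,\ (240\,\varepsilon^{-1}\ln M)^2\big\}.
\]
In particular $1\le\tau\le H$. We also have $g\ge H^{32}$ and
\[
\ln(TH^{32})\le\Big(1-\frac\varepsilon4+\frac\varepsilon8+\frac{\varepsilon^2}{64}\Big)\ln M\le\ln M .
\]
Apply Lemma~\ref{lem:main} to a uniformly random sign signal $\zeta=\bb$. Then $\|b\|_\infty\le1/2$. The Cauchy--Schwarz inequality gives $\rE\sum_is_i\le p\sqrt L$, and the hypothesis on $n$ gives $L/\tau^2\le1-\varepsilon/4+1/\ln M$. For large $C_0(\varepsilon)$ it follows that
\[
\rE\|b\|_1\le\Big(1+\frac1H\Big)\frac{k\sqrt L}{\tau}\le\Big(1-\frac\varepsilon{10}\Big)k .
\]
By Markov's inequality, $\|b\|_1\le(1-\varepsilon/20)k$ with probability at least $\varepsilon/20$. Furthermore,
\[
\rE\|\Phi(b-\bb)\|_2^2\le\frac{6k\ln M}{H}\le\frac{\varepsilon}{40}\,kH^{-1/2},
\]
so $\|\Phi(b-\bb)\|_2\le\sqrt k\,H^{-1/4}$ except with probability $\varepsilon/40$. Both bounds hold together with probability at least $\varepsilon/40$. For the corresponding sign signals, take $\by=Xb$. Then $\Delta\le\sqrt k\,Q^{-\varepsilon^2/8192}$, and Proposition~\ref{prop:decoy}(ii) with $\alpha=\varepsilon/20$ completes the proof.

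\end{document}
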